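# A Sharp Threshold for Dynamic Covariance Recovery from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the covariance of a $P$-variate Gaussian series moves within an unknown $K$-dimensional space of connectivity patterns. We ask whether this space can be learned from one trajectory when the temporal weights follow no model at all. We estimate it by trace minimization under a fourth-cumulant constraint. For uniformly random pattern spaces and $K\sim\kappa\binom P2$, we prove a sharp threshold at an explicit constant $\kappa^\star\approx0.108$. Below it, the space is recovered consistently, simultaneously for all nondegenerate dynamics. Above it, the program fails even with infinite data. Below a smaller constant, recovery is exact. It follows that centered Gaussian mixtures with order $P^2$ random covariances can be learned in polynomial time from moments of order six, where earlier guarantees reached order $P$.

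**Keywords:** Dynamic covariance; Gaussian mixture; Semidefinite programming; Phase transition; Free probability.

## 1 Introduction

This manuscript studies how many patterns of dynamic connectivity can be learned from a single recording. Tsai, Kolar and Koyejo (2020) write the covariance of brain activity as a combination of fixed spatial patterns with time-varying weights. Their theory needs at least order $KP$ subjects who share the same weights, and a known kernel that makes the weights smooth. Their experiments include a single subject and discontinuous weights. Resting-state data raise the same difficulty, because different subjects have no common time course.

Without replication or smoothness, each covariance matrix is seen through one vector, and none of them can be estimated. What remains is the covariance over time of the covariances. This is a positive semidefinite matrix $M^\star$ indexed by pairs of regions, and its range is the pattern space. Fourth moments reveal only the sums
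$$M^\star_{ab,cd}+M^\star_{ac,bd}+M^\star_{ad,bc}.$$
We therefore face a low-rank recovery problem with one measurement for every three entries.

The measurement map is deterministic, and its kernel contains matrices of very small rank. Neither restricted isometry nor the theory of Gaussian measurements applies. We build optimality certificates by alternating matrix functions with the operation that re-pairs four indices. We compute the joint limit law of all iterates and then remove their outlying eigenvalues.

Our contributions are the exact threshold for consistent recovery (Theorem 4.1), exact recovery of order $P^2$ patterns (Theorem 4.2), and an algorithm for order $P^2$ discrete connectivity states (Corollary 4.3).

## 2 Background

### 2.1 Notation

Let $D=\binom P2$. Coordinates of $\mathbb R^D$ are indexed by pairs $ab=\{a,b\}\subset[P]$, and $\operatorname{off}(\Sigma)\in\mathbb R^D$ lists the off-diagonal entries of a symmetric matrix $\Sigma$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For a $D\times D$ matrix, put $\tau(X)=\operatorname{tr}(X)/D$ and $|X|=\|X\|_F/\sqrt D$.

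We use three self-adjoint maps on symmetric $D\times D$ matrices. For distinct $a,b,c,d$,
$$(\mathcal DX)_{ab,cd}=X_{ab,cd},\qquad(\Theta X)_{ab,cd}=\frac{X_{ac,bd}+X_{ad,bc}}{\sqrt2},\qquad\Pi=\frac{\mathcal D+\sqrt2\,\Theta}3 .$$
All three set the entries at overlapping pairs to zero. The map $\Pi$ is an orthogonal projection, and
$$\Theta^2=\mathcal D+\Theta/\sqrt2,\qquad\Pi\Theta=\sqrt2\,\Pi,\qquad\Theta I=\Pi I=0.\tag{2.1}$$

Random quantities converge in probability as $P\to\infty$, and "with high probability" means with probability tending to one. Constants $c,C$ are absolute unless a dependence is indicated.

### 2.2 Problem Statement

We observe $x_1,\dots,x_J\in\mathbb R^P$, adapted to a filtration $(\mathcal F_j)$. Given $\mathcal F_{j-1}$, the vector $x_j$ is centered Gaussian with covariance
$$\Sigma_j=\Sigma_0+\sum_{k=1}^Ka_{kj}\Gamma_k+\operatorname{diag}(d_j).\tag{2.2}$$
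The background $\Sigma_0$ and the patterns $\Gamma_k$ are unknown. The weights $a_{kj}$ and the vectors $d_j$ are arbitrary $\mathcal F_{j-1}$-measurable quantities, and they may depend on the patterns. This includes smooth, Markov and adversarial dynamics. Recordings of unaligned subjects can be concatenated. We scale the data so that $(\Sigma_j)_{aa}\le1$.

Let $\mathcal U=\operatorname{span}\{\operatorname{off}(\Gamma_k)\}$, let $Q$ be the projection onto $\mathcal U$, and put $Q^\perp=I-Q$. With unrestricted weights, the patterns are defined only through their span, so the target is $Q$. For $u_j=\operatorname{off}(\Sigma_j)$, define
$$M^\star=\frac1J\sum_{j=1}^J(u_j-\bar u)(u_j-\bar u)^T .$$
Then $M^\star\succeq0$ and $Q^\perp M^\star=0$.

### 2.3 Related work

Tsai et al. (2020) take $\Gamma_k=v_kv_k^T$ with sparse orthonormal $v_k$, so that $K\le P$. Source separation by nonstationarity uses segments or environments in which a covariance can be estimated (Pham and Cardoso, 2001; Bi et al., 2026). Methods for dependent components avoid segments but assume an invertible mixing matrix (Mesters and Zwiernik, 2024; Ribot et al., 2025).

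When $\Sigma_j$ takes $K$ values, as in hidden Markov models of connectivity (Vidaurre et al., 2017), the pooled data form a Gaussian mixture. From moments of order at most six, Ge et al. (2015) learn order $\sqrt P$ components and Bafna et al. (2022) learn $P/\operatorname{polylog}P$. Both also treat smoothed instances, and higher moments allow more components (Garg et al., 2020; Bafna et al., 2022). Ge et al. noted that fourth moments are linear measurements of a low-rank matrix, and gave an example in which they do not determine it.

The closest work is that of Taveira Blomenhofer (2023). He recovers the span of the covariances by semidefinite programming and then applies tensor decomposition. Corollary 4.3 follows this plan. His guarantee holds on an open set of instances with $K\le P-1$, and he gives numerical evidence for order $P^2$. Hsieh and Kothari (2022) construct closely related certificates, namely degree-four pseudo-moments for $P^2/\operatorname{polylog}P$ random quadratic equations.

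For Gaussian measurements, the phase transition of trace minimization is known (Oymak and Hassibi, 2010; Donoho et al., 2013; Amelunxen et al., 2014). Our constant is the value of that curve at sampling rate $1/3$. What we prove is that it governs the deterministic map $\Pi$. Bandeira and Maillard (2023) obtained a threshold of a similar approximate kind for ellipsoid fitting.

The proofs borrow several ideas. Semicircular limits of partial transposes are due to Aubrun (2012) and Mingo and Popa (2019). The iteration in Section C is a form of orthogonal message passing (Ma and Ping, 2017; Rangan et al., 2019). The diagram expansion follows the graph matrix method (Ahn et al., 2016; Jones and Pesenti, 2024). The series in Section D follows Candès and Recht (2009).

## 3 Methodology

### 3.1 Two-stage algorithm

Let $y_j=\operatorname{off}(x_jx_j^T)$. By Isserlis' formula, $\Pi M^\star$ is estimated by
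$$\widehat T=\Pi\Big(\frac1{3J}\sum_{j}y_jy_j^T-\bar y\bar y^T\Big).$$
Put $\varepsilon_{stat}=\|\widehat T-\Pi M^\star\|_F$ and $\mathcal M=\{M\succeq0:\|\Pi M-\widehat T\|_F\le\varepsilon\}$.

**Algorithm 1 (Trace minimization).** Return a minimizer $\widehat M$ of $\operatorname{tr}M$ over $\mathcal M$.

**Algorithm 2 (Subspace extraction).** Maximize $\operatorname{tr}B$ over $(B,M)$ subject to
$$M\in\mathcal M,\qquad\operatorname{tr}M\le(1+\gamma)\operatorname{tr}\widehat M,\qquad0\preceq B\preceq I,\qquad\lambda B\preceq M .$$
Return the optimal $B$ as $\widehat Q$.

Both are semidefinite programs of polynomial size. The objective is suggested by the orthonormal model of Tsai et al. There the projection onto the span of the $v_kv_k^T$ is $\sum_kv_k^{\otimes4}$, a fully symmetric tensor. The full fourth cumulant therefore fixes the trace inside that span, and minimizing the total trace removes everything outside it.

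### 3.2 Selection of tuning parameters

The radius $\varepsilon$ should bound $\varepsilon_{stat}$, and Proposition 4.5 supplies a value. The slack $\gamma$ sets the accuracy, and $\lambda$ is a lower bound on the temporal variance in each direction of $\mathcal U$. The dimension $K$ is not needed.

## 4 Theory

### 4.1 Preliminaries

Let $\zeta$ have the semicircle law on $[-2,2]$. For $\kappa\in(0,1)$ and $q=1-\kappa$, define $t>0$ and $\rho(\kappa)$ by
$$q\,E(\zeta+t)_+=t,\qquad\rho(\kappa)=q^2E\{\zeta(\zeta+t)_+\}.\tag{4.1}$$
The first equation says that $qE(\zeta-t)_+=\kappa t$, so $t$ is unique and decreases with $\kappa$. The expectation defining $\rho$ increases with $t$. Hence $\rho$ decreases continuously from $1$ to $0$. Define $\kappa^\star$ by
$$\rho(\kappa^\star)=2/3 .$$
Numerically $\kappa^\star\approx0.108$, which corresponds to $K\approx0.054P^2$.

### 4.2 Assumptions and Main Results

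**Assumption 1.** The space $\mathcal U$ is uniformly distributed among $K$-dimensional subspaces of $\mathbb R^D$.

This holds when the off-diagonal entries of the $\Gamma_k$ are independent centered Gaussians of equal variance.

**Assumption 2.** We have $M^\star\succeq\lambda Q$ and $\operatorname{tr}M^\star\le\Lambda\lambda K$, with $\lambda>0$.

Thus every direction of $\mathcal U$ must vary over time. No bound on $\|M^\star\|_2$ is imposed beyond the trace, so the weights may be strongly correlated.

**Theorem 4.1 (Sharp threshold).** *Suppose that Assumption 1 holds and $K/D\to\kappa\in(0,1)$. Fix $\gamma\in(0,1)$ and $\Lambda\ge1$. With high probability over $\mathcal U$, the following hold simultaneously for all $M^\star\succeq0$ with range in $\mathcal U$.*

*(a) Let $\kappa<\kappa^\star$ and $\varepsilon_{stat}\le\varepsilon\le\gamma\operatorname{tr}M^\star/(C_\kappa P)$. Then*
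$$\operatorname{tr}(Q^\perp\widehat M)\le C_\kappa\gamma\operatorname{tr}M^\star .$$
*Under Assumption 2, also $\|\widehat Q-Q\|_F^2\le2C_\kappa\Lambda\gamma K$.*

*(b) Let $\kappa>\kappa^\star$ and $\varepsilon=\varepsilon_{stat}=0$, and let Assumption 2 hold. Then every minimizer satisfies $\operatorname{tr}\widehat M\le(1-c_{\kappa,\Lambda})\operatorname{tr}M^\star$. If in addition $\kappa<1/\sqrt3$, then*
$$\operatorname{tr}(Q^\perp\widehat M)\ge c_{\kappa,\Lambda}\operatorname{tr}M^\star .$$

For comparison, symmetric matrices of rank $K$ have about $(2\kappa-\kappa^2)D^2/2$ parameters, while $\Pi$ has rank about $D^2/6$. So $\Pi M^\star$ cannot determine a generic $M^\star$ beyond $\kappa=1-\sqrt{2/3}\approx0.184$.

**Theorem 4.2 (Exact recovery).** *There is an absolute $\kappa_0>0$ with the following property. Suppose that Assumption 1 holds, $K\le\kappa_0D$ and $P$ is large. With probability at least $1-e^{-cD}$, for all $M^\star\succeq0$ with range in $\mathcal U$ and all $\varepsilon\ge\varepsilon_{stat}$,*
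$$\|\widehat M-M^\star\|_F\le76\sqrt D\,\varepsilon .$$

**Corollary 4.3 (Discrete states).** *Let $K\le\kappa_0D$. Let $\Gamma_1,\dots,\Gamma_K$ have independent $N(0,\nu^2)$ entries above the diagonal. With high probability, for all diagonals bounded by one that make these matrices positive semidefinite, and all weights $w_k\ge w_0$, the parameters of $\sum_kw_kN(0,\Gamma_k)$ can be estimated to accuracy $\delta$ from sample moments of orders four and six. The time and sample size are polynomial in $P$, $1/\nu$, $1/w_0$ and $1/\delta$.*

The proof also yields order $P^2$ quadratic forms that satisfy no cubic relation and whose sum of squares has a unique positive semidefinite Gram matrix. Taveira Blomenhofer (2023, Section 1.4) asked whether such families exist.

### 4.3 Certificates

Theorem 4.1 rests on three matrices, all produced by one iteration.

**Proposition 4.4.** *Suppose that Assumption 1 holds and $K/D\to\kappa\in(0,1)$. Fix $\delta\in(0,1)$. The following matrices exist with high probability, with spectral norms bounded independently of $P$.*

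1. *If $\kappa<\kappa^\star$: $Y=\Pi Y$ and $Z\succeq c_\kappa Q^\perp$ with $ZQ=0$, $\|I-Y-Z\|_2\le\delta$ and $|Y|\le C_\kappa$.*
2. *If $\kappa>\kappa^\star$: $R$ with $\Pi R=0$, $\|R\|_2\le1$, $Q^\perp RQ^\perp\succeq c_\kappa Q^\perp$ and $\tau(R)\le-c_\kappa$.*
3. *If $\kappa<1/\sqrt3$: $Y=\Pi Y$ with $\|QYQ-Q\|_2\le\delta$.*

These properties survive a rotation of $\mathcal U$ that is $o(1)$ from the identity in spectral norm, and so does Theorem 4.1. For example, take $\Gamma_k=v_kv_k^T+W_k$, where the matrix with columns $\operatorname{off}(v_kv_k^T)$ has bounded norm. The theorem applies if the $W_k$ have independent $N(0,\nu^2)$ entries above the diagonal and $\nu P\to\infty$.

### 4.4 Statistical Error

**Proposition 4.5.** *Under (2.2), $\varepsilon_{stat}\le CP^2/\sqrt{\delta_0J}$ with probability at least $1-\delta_0$.*

Theorem 4.1(a) therefore applies once $J\ge C_\kappa P^6/\{\delta_0\gamma^2(\operatorname{tr}M^\star)^2\}$. Dense fluctuations with eigenvalues of constant order have $\operatorname{tr}M^\star\asymp P$. In that case $J\asymp P^4$ suffices, which is the order of the number of parameters in $\mathcal U$.

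## 5 Discussion

A typical pattern space of quadratic dimension can be learned without replication or temporal smoothness. The results have three limits. Between $\kappa_0$ and $\kappa^\star$ we prove consistency but not exact recovery. The negative result concerns trace minimization, not all efficient estimators. Finally, exactly rank-one patterns do not satisfy Assumption 1, and their threshold may differ.

# Supplementary material

Section A finds the limit law of the iterates and Section B controls their spectral norms. Sections C to E prove the main results. Section F states the facts quoted from the literature.

## A A Limit Calculus for $\Theta$

Let $G$ be a $D\times D$ matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $1/D$. We realize $Q$ as the projection onto its top $K$ eigenvectors.

### A.1 Diagrams

A *cell* is a set $e=\{L,R\}$ of two disjoint pairs of indices. The variables $g_e=\sqrt D\,G_{LR}$ are independent standard Gaussians. For a set $A$ of cells, put $g^A=\prod_{e\in A}g_e$. The degree of an index is the number of cells of $A$ containing it, and $\partial A$ is the set of indices of odd degree. Thus $\partial(A\triangle B)=\partial A\triangle\partial B$.

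A *diagram* is a set $A$ of cells such that all degrees are at most two, $|\partial A|=4$, and $|\partial H|\ge4$ for every nonempty $H\subseteq A$. It has $2|A|+2$ indices.

Split $\partial A$ into pairs $L$ and $R$. Call $(A,L,R)$ *composite* if some nonempty proper $H\subset A$ has $|\partial H|=4$ and $L\subset\partial H$. Otherwise call it *prime*. For such an $H$, the set $\partial(A\setminus H)=R\triangle(\partial H\setminus L)$ has at least four elements. Hence $\partial H\cap R=\emptyset$, and the definition is symmetric in $L$ and $R$. For every $H\subseteq A$,
$$|\partial H\triangle L|\ge2.\tag{A.1}$$
In the prime case, equality forces $H=\emptyset$ or $H=A$.

**Lemma A.1.** *A diagram is composite for at most one of the three partitions of its boundary into pairs.*

*Proof.* Suppose that $H$ is a witness for $ab|cd$ and $H'$ is a witness for $ac|bd$. They divide $A$ into four parts. Each part contains the cell of one of $a,b,c,d$, so the four boundaries have total size at least $16$.

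Each of $a,b,c,d$ contributes one to this total. An index of degree two contributes two if it lies in $\partial H\cup\partial H'$, and zero otherwise. There are at most four such indices, so the total is at most $12$. ∎

A *diagram matrix* vanishes at overlapping pairs and otherwise has entries
$$X_{LR}=\sum_{A:\,\partial A=L\cup R}c(A,L,R)\,P^{-|A|}g^A .$$
Here $c$ depends only on the isomorphism type of $(A,L,R)$, does not depend on $P$, and is nonzero on finitely many types. We call $X$ prime or composite when all these types are.

**Lemma A.2.** *A diagram matrix satisfies $E\tau\{(XX^T)^m\}\le C_{X,m}$ for every $m$. Consequently, for each $\delta>0$, $\|X\|_2\le P^\delta$ with high probability.*

*Proof.* Expand the trace over diagrams $A_1,\dots,A_{2m}$ with $\partial A_r=L_{r-1}\cup L_r$. In a term with nonzero mean, every cell occurs in at least two diagrams. So no index makes its first and last appearance in the same diagram.

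For $1<r<2m$, let $H_r$ consist of the cells of $A_r$ that occurred earlier. The other cells of $A_r$ occur later. The indices in
$$\partial H_r\triangle L_{r-1}=\partial(A_r\setminus H_r)\triangle L_r$$
therefore occur both earlier and later, and by (A.1) there are at least two of them. Thus $A_r$ accounts for at most $2|A_r|$ first or last appearances. The two end diagrams account for at most $2|A_r|+2$ each.

The term therefore has at most $\sum_r|A_r|+2$ distinct indices. Each of the finitely many types of term contributes $O(P^2)$ to the expected trace. ∎

For symmetric prime matrices $X_1,\dots,X_n$, define the *word* $W(X_1,\dots,X_n)$ as follows. Expand $X_1\cdots X_n$ and keep the terms in which consecutive diagrams share only their connecting pair, and nonconsecutive diagrams share no index. The empty word is $I$.

Gluing two diagrams along a pair gives a diagram, because a subset meeting both has boundary of size at least $4+4-4$. A word of length at least two is therefore a composite diagram matrix.

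For symmetric prime matrices put $[X,X']=\lim E\tau(XX')$. The limit exists because the monomials $g^A$ are orthonormal.

**Lemma A.3.** *For symmetric prime matrices $X_0,\dots,X_n$ with $n\ge1$,*
$$X_0W(X_1,\dots,X_n)=W(X_0,\dots,X_n)+[X_0,X_1]\,W(X_2,\dots,X_n)+\mathcal E,$$
*where $E|\mathcal E|^2=O(1/P)$.*

*Proof.* A term on the left consists of a prime $(A,L,L')$ and a chain $B=B_1\cup\dots\cup B_n$ of primes running from $L'$ to $R$. For each common cell write $g_e^2=1+(g_e^2-1)$. Let $H\subseteq A\cap B$ be the set of cells for which the summand $1$ is chosen. What remains is a product of Hermite polynomials.

Let $w$ be the number of indices shared by $A$ and $B$. Call an index *free* if it lies neither in $L\cup R$ nor in a cell of $(A\cup B)\setminus H$. Let $f$ be the number of free indices. They are all shared.

Fix the isomorphism type of the whole configuration. It has $O(P^{2|A|+2|B|+4-w})$ realizations. Each is correlated with only $O(P^f)$ realizations in the same entry, because distinct Hermite products are orthogonal. The sum over the type thus has expected squared Frobenius norm $O(P^{4-w+f})$. It can be put into $\mathcal E$ whenever $w-f\ge3$.

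Every index of $\partial H\triangle L'$ is shared. It is not free, because it lies in $L$ or in a cell of $A\setminus H$. By (A.1), only two cases remain.

*Case $H=\emptyset$ and $w=2$.* These terms form $W(X_0,\dots,X_n)$.

*Case $H=A$.* Put $H_1=A\cap B_1$ and $H_2=A\setminus B_1$. Then $L'\subset\partial H_1$ and $|\partial H_1\cap\partial H_2|\le2$. If $H_2\ne\emptyset$, then
$$4=|\partial A|\ge|\partial H_1|+|\partial H_2|-4$$
forces $|\partial H_1|=4$, contradicting the primality of $A$. So $A\subseteq B_1$, and the primality of $B_1$ gives $A=B_1$.

Now fix $B_2,\dots,B_n$ and sum over $A$ and $L'$. Without the requirement that they avoid the other indices of the chain, this sum is $E(X_0X_1)_{LL}$. With it, the sum is $[X_0,X_1]+O(1/P)$. This gives the second word. ∎

### A.2 Two orthogonal spaces

Let $G_0=\sqrt{2D}\,P^{-1}\mathcal DG$. It is a symmetric prime matrix, and $E|G-G_0|^2=O(1/P)$. Define two spaces:

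- $\mathcal H_0$ consists of the symmetric prime matrices $S$ with $[S,G_0]=0$.
- $\mathcal C_0$ consists of the symmetric linear combinations of $G_0$ and words of length at least two.

A sequence of random symmetric matrices belongs to $\mathcal H$ if, for every $\delta>0$, it lies within distance $\delta$ of some element of $\mathcal H_0$ in the norm $|\cdot|$, with high probability. Define $\mathcal C$ from $\mathcal C_0$ in the same way.

**Lemma A.4.**

1. *If $S\in\mathcal H$, then $|S|\to s$ for some constant $s$, and the spectral law of $S$ converges to that of $s\zeta$. The compressions of $S$ to $\mathcal U$ and $\mathcal U^\perp$ have limits $s\sqrt\kappa\,\zeta$ and $s\sqrt q\,\zeta$. Second moments converge as well.*
2. *If $X\in\mathcal C$ and $S\in\mathcal H$, then $\tau(XS)\to0$. Moreover $|X-\mathcal DX|\to0$, $\Theta X\in\mathcal H$ and $|\Theta X|-|X|\to0$.*
3. *We have $Q-\kappa I\in\mathcal C$. Let $S\in\mathcal H$ with $|S|\to1$, and let $X$ be a fixed linear combination of $I$, $Q$, $S$, $QSQ$ and $\{Q^\perp(S+\theta I)Q^\perp\}_+$, where $\theta$ is a constant. If $\tau(X)\to0$ and $\tau(XS)\to0$, then $X\in\mathcal C$.*

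*Proof.* By Lemma A.2, the errors in Lemma A.3 remain negligible after multiplication by diagram matrices. Every polynomial in symmetric prime matrices is therefore a combination of words, up to an error that vanishes in $|\cdot|$. Nonempty words have trace zero.

The recursion in Lemma A.3 then shows that $\tau(X_1\cdots X_n)$ converges to the sum, over noncrossing pairings, of the products of the $[X_i,X_j]$. So symmetric prime matrices converge jointly to a semicircular family.

(1) An element $S\in\mathcal H_0$ is asymptotically free from $G$. The projection $Q$ is approximated in $|\cdot|$ by polynomials in $G$ that are uniformly bounded on $[-3,3]$. By Hölder's inequality and Lemma A.2, $S$ is asymptotically free from $Q$ too. The compression rule in (F3) gives the stated limits, and the Hoffman–Wielandt inequality extends them to $\mathcal H$.

(2) By approximation, it suffices to treat $X\in\mathcal C_0$ and $S\in\mathcal H_0$. Then $X=\mathcal DX$, and Lemma A.3 gives $\tau(XS)\to0$.

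The map $\Theta$ keeps each diagram and changes the partition of its boundary. By Lemma A.1 it sends composite matrices to prime matrices whose diagrams have at least two cells. Also $\Theta G_0$ is prime and orthogonal to $G_0$. Hence $\Theta X\in\mathcal H_0$. By (2.1),
$$|\Theta X|^2=|X|^2+\tau(X\,\Theta X)/\sqrt2,$$
and the last term tends to zero.

(3) Replace $S$ by a unit-variance $S'\in\mathcal H_0$ at distance at most $\delta$. This changes $X$ by $O(\delta)$. Next replace the positive part by a polynomial, and then $Q$ by a polynomial in $G_0$. Since all mixed moments converge, this can be done with a further error of at most $\delta$.

Expanding in words gives $|X-\alpha I-\beta S'-X'|=O(\delta)$ with $X'\in\mathcal C_0$. Pairing with $I$ and with $S'$ shows that $\alpha,\beta=O(\delta)$. The same argument without $S$ treats $Q-\kappa I$. ∎

## B Spectral Norm Bounds

Signed permutations of $\mathbb R^P$ act on $\mathbb R^D$, and by conjugation on $D\times D$ matrices. The maps $\mathcal D$ and $\Theta$ commute with this action. The words *invariant* and *equivariant* refer to it. Lipschitz constants are taken with respect to $Q$ in the Frobenius norm.

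Let $F(Q)$ be equivariant and let $\Omega$ be an invariant event of probability at least $1/2$. Sign changes show that $E(F\mid\Omega)$ is diagonal, and permutations show that it equals $\mu I$ for some $\mu$. If $F$ is $\ell$-Lipschitz on $\Omega$, then (F1) and a net of the unit sphere give
$$\|F-\mu I\|_2\le C\ell\tag{B.1}$$
on $\Omega$, outside a set of probability $Ce^{-D}$.

Let $I_a$ project onto the $P-1$ pairs that contain $a$. A net of size $e^{CP}$ gives, for fixed $\epsilon>0$ and large $P$,
$$\max_a\|I_a(F-\mu I)I_a\|_2\le\epsilon\ell\tag{B.2}$$
on $\Omega$, outside a set of probability $e^{-c_\epsilon D}$.

**Lemma B.1.** *Fix $\epsilon\in(0,1)$. Let $F_1,F_2$ be equivariant and $1$-Lipschitz, with $\|F_i\|_2\le1$ and $|F_i|\le\epsilon$, on an invariant event $\Omega$ of probability at least $3/4$. Put $X=(F_1^TF_2+F_2^TF_1)/2$. For $P\ge P_0(\epsilon)$,*
$$\|\Theta X\|_2+\|X-\mathcal DX\|_2\le C\sqrt\epsilon$$
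*on $\Omega$, outside a set of probability $e^{-c_\epsilon D}$.*

*Proof.* Define $\Phi:\mathbb R^P\otimes\mathbb R^P\to\mathbb R^D$ by $(\Phi z)_{ab}=z_{ab}+z_{ba}$, and put $\Phi_xy=\Phi(x\otimes y)$. For a unit vector $x$, we have $\|\Phi_x\|_2\le\sqrt2$ and $\|\Phi_x\|_F^2=P-1$.

The matrix $E(F_i^TF_i\mid\Omega)$ is a multiple of $I$ of size at most $\epsilon^2$. So $\|F_i\Phi_x\|_F$ has conditional mean at most $\epsilon\sqrt P$. By (F1) and a net in $x$, we may shrink $\Omega$ to an invariant event on which
$$\|F_i\Phi_x\|_F\le C\epsilon\sqrt P\quad\text{for all unit }x.\tag{B.3}$$

Write $E(X\mid\Omega)=\mu I$ and $\bar X=X-\mu I$, so that $|\mu|\le\epsilon^2$. We have $X-\mathcal DX=\sum_aI_aXI_a-\operatorname{diag}(X)$ and $\sum_aI_a=2I$. Thus (B.2) gives $\|X-\mathcal DX\|_2\le C\epsilon$.

For symmetric $P\times P$ matrices $A,A'$, put
$$\mathcal K=\Phi(A\otimes A')\Phi^T,\qquad b(A,A')=\langle\bar X,\mathcal K\rangle .$$
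If $A$ has zero diagonal and $\xi=\operatorname{off}(A)$, comparison of entries gives
$$b(A,A)=2\sqrt2\,\xi^T(\Theta X)\xi+2\,\xi^T(\bar X-\mathcal D\bar X)\xi .$$
It remains to show that $|b(A,A)|\le C\sqrt\epsilon$ whenever $\|A\|_F\le1$.

The variable $b(A,A')$ has conditional mean zero. Its Lipschitz constant is at most $\sup_\Omega\|F_1\mathcal K\|_F+\sup_\Omega\|F_2\mathcal K\|_F$. Using $\|F_i\|_2\le1$, or diagonalizing $A$ and using (B.3), we bound this by
$$C\|A\|_F\min\{\|A'\|_F,\ \epsilon\sqrt P\,\|A'\|_2\}.$$

Split $A=A_1+A_2$, where $A_1$ carries the $\lceil\epsilon P\rceil$ eigenvalues of largest modulus. Then $\|A_2\|_2\le(\epsilon P)^{-1/2}$ and
$$b(A,A)=b(A_1,A_1)+b(A+A_1,A_2).$$
For the first term the Lipschitz constant is $C$, and the net of low-rank matrices has size $e^{C\epsilon P^2}$. For the second the constant is $C\sqrt\epsilon$, and nets of the Frobenius and spectral balls, each in its own norm, have size $e^{CP^2}$. In both cases (F1) and (F5) give a uniform bound of $C\sqrt\epsilon$. ∎

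Call an equivariant $F(Q)$ *tame* if its Lipschitz constant and spectral norm are bounded independently of $P$ on an invariant event of high probability. Sums and products of tame matrices are tame. By (F4), so are Lipschitz functions of symmetric tame matrices. By (B.1), the maps $\Theta$ and $\mathcal D$ preserve tameness, because their outputs have trace zero.

**Lemma B.2.** *Let $\mathcal E\in\mathcal H$ be tame, with $\lim|\mathcal E|\le\delta$ for some $\delta>0$. With high probability, $\mathcal E$ is within spectral distance $5\delta$ of the range of $\Pi$, and also of its kernel.*

*Proof.* Let $h_1$ be soft thresholding at $4\delta$. Let $h_2$ be a Lipschitz function equal to zero on $[-3\delta,3\delta]$ and to one outside $[-4\delta,4\delta]$. The matrices $F_i=h_i(\mathcal E)$ are tame, $F_1F_2=F_1$, and $\|\mathcal E-F_1\|_2\le4\delta$.

By Lemma A.4(1), the limiting spectrum of $\mathcal E$ lies in $[-2\delta,2\delta]$, so $|F_i|\to0$. After rescaling, Lemma B.1 applies with any fixed $\epsilon$. It gives $\|\Theta F_1\|_2\to0$ and $\|F_1-\mathcal DF_1\|_2\to0$.

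Hence both $3\Pi F_1$ and $F_1-\Theta F_1/\sqrt2$ are within $o(1)$ of $F_1$ in spectral norm. The first lies in the range of $\Pi$. By (2.1), the second lies in its kernel. ∎

## C Proofs of Proposition 4.4 and Theorem 4.1

### C.1 The iteration

We use two rules:
$$\begin{aligned}
\text{(I)}\quad&Z(S)=\{Q^\perp(S+\theta I)Q^\perp\}_+,&&\theta=t\sqrt q,&&\rho=\rho(\kappa);\\
\text{(II)}\quad&Z(S)=S-QSQ,&&\theta=0,&&\rho=1-\kappa^2.
\end{aligned}$$
Each is the Frobenius projection of $S+\theta I$ onto a closed convex cone. For $S\in\mathcal H$ with $|S|\to1$, Lemma A.4(1) and (4.1) give
$$\tau(Z)\to\theta,\quad\tau(ZS)\to\rho,\quad\tau(Z^2)\to\rho+\theta^2,\quad\tau(ZQ)\to0,\quad\tau(SQ)\to0 .$$

For $\eta>0$ define
$$X(S)=Z(S)-\theta I-\rho S+\eta(\kappa I-Q).$$
Then $\tau(X)\to0$ and $\tau(XS)\to0$, so $X(S)\in\mathcal C$ by Lemma A.4(3). Moreover,
$$|X(S)|^2\to\sigma^2:=\rho(1-\rho)+2\eta\kappa\theta+\eta^2\kappa q .$$
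By the choice of $\eta$, we can obtain any value
$$\sigma^2>\rho(1-\rho).\tag{C.1}$$

Set
$$S_0=\frac{\Theta(Q-\kappa I)}{\sqrt{\kappa q}},\qquad S_{n+1}=\frac{\Theta X(S_n)}\sigma .$$
By induction and Lemma A.4, every $S_n$ is tame, lies in $\mathcal H$ and satisfies $|S_n|\to1$.

Let $\Delta$ denote the difference between steps $n$ and $n-1$. Projection onto a convex set satisfies $|\Delta Z|^2\le\tau(\Delta Z\,\Delta S)$. Also $\Delta Z=\Delta X+\rho\,\Delta S$ and $\tau(\Delta X\,\Delta S)\to0$. Therefore
$$|\Delta X|^2\le\rho(1-\rho)|\Delta S|^2+o(1).$$
Since $\Theta$ is asymptotically isometric on $\mathcal C$,
$$\lim_P|S_{n+1}-S_n|\le\frac{\sqrt{\rho(1-\rho)}}\sigma\,\lim_P|S_n-S_{n-1}| .$$
By (C.1), these limits decay geometrically in $n$.

Given $\delta'>0$, fix a large $n$ and write $S=S_n$ and $X=X(S_n)$. The matrices $3\Pi X-X-\sqrt2\sigma S$ and $\Theta X-\sigma S$ are tame elements of $\mathcal H$ whose limiting norms are as small as we wish. Recall that $X-\Theta X/\sqrt2\in\ker\Pi$. Lemma B.2 shows that, with high probability and in spectral distance,
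$$\operatorname{dist}(X+\sqrt2\,\sigma S,\ \operatorname{range}\Pi)\le\delta',\qquad\operatorname{dist}(X-\sigma S/\sqrt2,\ \ker\Pi)\le\delta'.\tag{C.2}$$

### C.2 Proof of Proposition 4.4

(1) Use rule (I) and $\sigma=\rho/\sqrt2$. Condition (C.1) becomes $\rho>2/3$, which is $\kappa<\kappa^\star$. Then
$$X+\sqrt2\,\sigma S=Z(S)+\eta Q^\perp-(\theta+\eta q)I .$$
Divide by $\theta+\eta q$, and let $-Y$ be the nearby element of the range of $\Pi$ given by (C.2). Take $Z=\{Z(S)+\eta Q^\perp\}/(\theta+\eta q)$. The bound on $|Y|$ follows from $|Z(S)|^2\to\rho+\theta^2$.

(2) Use rule (I) and $\sigma=\sqrt2(1-\rho)$. Condition (C.1) becomes $\rho<2/3$, which is $\kappa>\kappa^\star$. Then
$$X-\sigma S/\sqrt2=Z(S)-(S+\theta I)+\eta(\kappa I-Q).$$
The normalized trace of this matrix tends to zero, and its compression to $\mathcal U^\perp$ is at least $\eta\kappa Q^\perp$. Apply (C.2) with $\delta'=\eta\kappa/8$. Subtract $\eta\kappa I/2$, which lies in $\ker\Pi$, and rescale.

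(3) Use rule (II) and $\sigma=\rho/\sqrt2$. Condition (C.1) becomes $\kappa^2<1/3$. Then $Q(X+\sqrt2\sigma S)Q=-\eta qQ$. Apply (C.2) and divide by $-\eta q$.

In each case, tameness bounds the spectral norms. ∎

### C.3 Proof of Theorem 4.1

Write $m=\operatorname{tr}M^\star$.

(a) Apply Proposition 4.4(1) with $\delta=\gamma/8$. Every $M\in\mathcal M$ satisfies
$$c_\kappa\operatorname{tr}(Q^\perp M)\le\langle Z,M-M^\star\rangle\le\operatorname{tr}M-m+\frac\gamma8(\operatorname{tr}M+m)+2\varepsilon\|Y\|_F.\tag{C.3}$$
The last term is at most $\gamma m/4$ when $C_\kappa$ is large. Thus $\operatorname{tr}(Q^\perp M)\le2\gamma m/c_\kappa$ whenever $\operatorname{tr}M\le(1+\gamma)m$. Since $M^\star\in\mathcal M$, we have $\operatorname{tr}\widehat M\le m$. The bound therefore covers $\widehat M$ and every $M$ feasible in Algorithm 2.

Inequality (C.3) also gives $\operatorname{tr}\widehat M\ge(1-\gamma/2)m\ge m/(1+\gamma)$. Under Assumption 2 the pair $(Q,M^\star)$ is then feasible in Algorithm 2, so $\operatorname{tr}\widehat Q\ge K$. For the optimal pair $(\widehat Q,M)$,
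$$\|\widehat Q-Q\|_F^2\le K-\operatorname{tr}\widehat Q+2\operatorname{tr}(Q^\perp\widehat Q)\le\frac2\lambda\operatorname{tr}(Q^\perp M)\le2C_\kappa\Lambda\gamma K .$$

(b) Take $R$ from Proposition 4.4(2). A Schur complement shows that $Q+c_\kappa R/2\succeq0$. So $M^\star+\lambda c_\kappa R/2$ is feasible. Its trace is at most $m-\lambda c_\kappa^2D/2\le(1-c')m$, where $c'=c_\kappa^2/(2\Lambda)$.

If $\kappa<1/\sqrt3$, take $Y$ from Proposition 4.4(3) with $\delta=c'/4$. Put $r=\operatorname{tr}(Q^\perp\widehat M)\le m$. The block $Q\widehat MQ^\perp$ has nuclear norm at most $\sqrt{mr}$. Hence
$$c'm\le m-\operatorname{tr}\widehat M=\langle Y-I,\widehat M-M^\star\rangle\le2\delta m+C_{\kappa,\Lambda}\sqrt{mr}.$$
This gives $r\ge c_{\kappa,\Lambda}m$. ∎

## D Exact Recovery

Enlarging $\mathcal U$ at random only strengthens the conclusion of Theorem 4.2. We may therefore take $K=\lfloor\kappa D\rfloor$, with $\kappa=\kappa_0$ a small constant.

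### D.1 Injectivity

Identify $\mathbb R^D$ isometrically with the symmetric two-tensors that have zero diagonal. On a tensor with more legs, let $Q^{ij}$ apply $Q$ to legs $i$ and $j$. Let $\Delta^{ij}$ project onto the coordinates in which those two indices agree.

**Lemma D.1.** *With probability at least $1-e^{-c_\kappa D}$, both $\|\Delta^{13}Q^{12}\|_2$ and $\|Q^{12}Q^{13}\|_2$ are at most $C\sqrt\kappa$.*

*Proof.* The square of the first norm is at most $\max_a\|I_aQI_a\|_2$, which is at most $2\kappa$ by (B.2).

For the second, span $\mathcal U$ by symmetric matrices $U_1,\dots,U_K$ with zero diagonal and independent $N(0,1/D)$ entries above it. Let $\pi$ exchange legs $2$ and $3$, so that $\|Q^{12}Q^{13}\|_2=\|Q^{12}\pi Q^{12}\|_2$. For $z=\sum_{k,c}x_{kc}U_k\otimes e_c$,
$$\langle z,\pi z\rangle=x^T\Psi x,\qquad\Psi=\sum_{k,l}e_ke_l^T\otimes U_lU_k .$$
By (F5), with high probability $\|z\|^2\ge\|x\|^2/2$ for all $x$. Also $E\Psi=(2/P)I$.

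Let $U'$ be an independent copy of $U$. Jensen's inequality and the rotation $(U,U')\mapsto(U+U',U-U')/\sqrt2$ decouple the two factors of $\Psi$. Splitting $U_k$ into triangular halves and using Jensen's inequality again gives
$$E\|\Psi-E\Psi\|_2\le CE\|\Psi'\|_2,\qquad\Psi'=\sum_{k,l}e_ke_l^T\otimes U_l'H_k ,$$
where all entries of the $H_k$ are independent $N(0,1/D)$.

Condition on $U'$ and put $V=\sum_lU_l'^2$. Then
$$E\Psi'\Psi'^T=\frac PD\,I\otimes V,\qquad E\Psi'^T\Psi'=\frac KD\,[\operatorname{tr}U_l'U_m']_{l,m}\otimes I,$$
and the covariance matrix of the entries of $\Psi'$ has norm $\|V\|_2/D$. By (F5), $E\|V\|_2\le C\kappa P$ and $E\|[\operatorname{tr}U_l'U_m']\|_2\le C$. Thus (F2) gives $E\|\Psi\|_2\le C\sqrt\kappa$ for large $P$.

The median of $\|Q^{12}Q^{13}\|_2$ is therefore at most $C\sqrt\kappa$. This norm is $2$-Lipschitz in $Q$, and (F1) completes the proof. ∎

Put $\mathcal PX=X-Q^\perp XQ^\perp$ and $\Xi X=X-3\Pi X$. On the event of Lemma D.1, we claim that
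$$\|\mathcal P\,\Xi\,\mathcal PX\|_F\le C\sqrt\kappa\,\|X\|_F.\tag{D.1}$$
If $R=\mathcal PR$, then $R=B+B^T$ with $B=QR(I-Q/2)$. As four-tensors, $B=Q^{12}B$ and $B^T=Q^{34}B^T$. The first bound of the lemma gives $\|R-\mathcal DR\|_F\le C\sqrt\kappa\|R\|_F$.

The tensors $\pi B$ and $\pi B^T$ lie in the ranges of $Q^{13}$ and $Q^{24}$. So the second bound gives $|\langle R,\pi R\rangle|\le C\sqrt\kappa\|R\|_F^2$. Now (D.1) follows from
$$\langle R,\Xi R\rangle=\|R-\mathcal DR\|_F^2-2\langle\mathcal DR,\pi\mathcal DR\rangle .$$

### D.2 Proof of Theorem 4.2

Define $Z_{-1}=I$, $R_n=\mathcal PZ_{n-1}$ and $Z_n=\Xi R_n$, so that $R_0=Q$. By (D.1), $\|R_n\|_F\le2^{-n}\sqrt D$. Set
$$Y=3\Pi\sum_{n\ge0}R_n=\sum_{n\ge0}(R_n-Z_n).$$
Then $\mathcal PY=Q$, $\|Y\|_F\le6\sqrt D$ and $\|Q^\perp YQ^\perp\|_2\le\sum_n\|Z_n\|_2$. We show that this sum is at most $1/2$.

We construct decreasing invariant events on which $R_n$ is $\ell_n$-Lipschitz and $\|Z_{n-1}\|_2\le z_{n-1}$. Start from the event of Lemma D.1, with $\ell_0=z_{-1}=1$. Note that $\|R_n\|_2\le2z_{n-1}$.

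Apply Lemma B.1 to
$$F_1=Q,\qquad F_2=\frac{QR_n(2I-Q)}{6(\ell_n+z_{n-1})}.$$
Both have rank at most $K$, so $|F_i|\le\sqrt\kappa$. Their symmetrized product is $R_n/\{6(\ell_n+z_{n-1})\}$. With $\beta=C\kappa^{1/4}$, and after discarding probability $e^{-c_\kappa D}$, we may take
$$z_n=\beta(\ell_n+z_{n-1}).$$

Next compare two points $Q,Q'$ of the event. We have
$$R_{n+1}-R_{n+1}'=\mathcal P\Xi\mathcal P(R_n-R_n')+\mathcal P\Xi(\mathcal P-\mathcal P')R_n'+(\mathcal P-\mathcal P')Z_n' .$$
Since $\|(\mathcal P-\mathcal P')X\|_F\le2\|Q-Q'\|_F\|X\|_2$ and $\|\Xi X\|_F\le2\|X\|_F$, we may take
$$\ell_{n+1}=\beta\ell_n+8z_{n-1}+2z_n .$$

For $\beta\le1$, the quantity $w_n=\ell_n+z_{n-1}/\sqrt\beta$ satisfies $w_{n+1}\le11\sqrt\beta\,w_n$. Hence $z_n\le2\sqrt\beta\,(11\sqrt\beta)^n$. Use this bound for $n<P$, and the Frobenius bound for $n\ge P$. For small $\kappa$ and large $P$, we obtain $\sum_n\|Z_n\|_2\le1/2$ with probability at least $1-e^{-cD}$.

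It follows that $(I-Y)Q=0$ and $I-Y\succeq Q^\perp/2$. Put $R=\widehat M-M^\star$ and $N=Q^\perp\widehat MQ^\perp$. Since $\operatorname{tr}R\le0$ and $\|\Pi R\|_F\le2\varepsilon$,
$$\tfrac12\operatorname{tr}N\le\langle I-Y,R\rangle\le12\sqrt D\,\varepsilon .$$
By (D.1), $\|\mathcal PR\|_F\le2\|\Pi\mathcal PR\|_F\le4\varepsilon+2\|N\|_F$. Therefore $\|R\|_F\le4\varepsilon+3\operatorname{tr}N\le76\sqrt D\,\varepsilon$. ∎

### D.3 Proof of Corollary 4.3

Let $u_k=\operatorname{off}(\Gamma_k)$, $M_2=\sum_kw_ku_ku_k^T$ and $M_3=\sum_kw_ku_k^{\otimes3}$. The fourth moments at distinct indices form $3\Pi M_2$. Theorem 4.2 therefore recovers $M_2$ and its range $\mathcal U$.

Regard $z\in\operatorname{Sym}^3\mathcal U$ as a six-tensor, and let $\mathcal D$ retain the entries with distinct indices. The full symmetrization $\bar z$ is the average of the $15$ re-pairings $\pi z$ of its legs. Every nontrivial re-pairing contains a pair that meets an original pair in exactly one leg. Lemma D.1 thus gives
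$$\|\mathcal D\bar z\|^2=\frac1{15}\sum_\pi\langle\mathcal Dz,\pi\mathcal Dz\rangle\ge\Big(\frac1{15}-C\sqrt{\kappa_0}\Big)\|z\|^2.\tag{D.2}$$
For $z=M_3$, the tensor $\mathcal D\bar z$ is a fixed multiple of the sixth moments at distinct indices. So $M_3$ is the solution of a well-conditioned linear system.

The $u_k$ are linearly independent, and (F6) recovers all pairs $(w_k,u_k)$. For distinct $a,b,c$,
$$E(x_a^2x_bx_c)=\sum_kw_k\{(\Gamma_k)_{aa}(\Gamma_k)_{bc}+2(\Gamma_k)_{ab}(\Gamma_k)_{ac}\}.$$
This linear system determines the diagonal entries, because $\|I_aQI_a\|_2\le2\kappa_0<1/2$.

By (F5), the singular values of $[u_1,\dots,u_K]$ are of order $\nu P$. Every step is therefore stable, with constants polynomial in $P$, $1/\nu$ and $1/w_0$. Each moment is estimated from $J$ samples with variance $O(1/J)$, which proves the corollary. ∎

Finally, consider the quadratic forms $f_k(z)=\sum_{a<b}(u_k)_{ab}z_az_b$. By (D.2), they satisfy no cubic relation. The quartic $\sum_kf_k^2$ vanishes on the coordinate axes, so none of its sum-of-squares representations uses a monomial $z_a^2$. Its coefficients then determine both $\Pi M$ and $\operatorname{tr}M$ for every positive semidefinite Gram matrix $M$. By Theorem 4.2, that matrix is unique.

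## E Proof of Proposition 4.5

Isserlis' formula gives $E(y_j\mid\mathcal F_{j-1})=u_j$ and $E\{\Pi(y_jy_j^T)\mid\mathcal F_{j-1}\}=3\Pi(u_ju_j^T)$. The entries of the corresponding martingale differences have bounded moments.

By Burkholder's inequality, the entries of their averages have $L^4$ norm $O(J^{-1/2})$. Each entry of $\bar y\bar y^T-\bar u\bar u^T$ then has $L^2$ norm $O(J^{-1/2})$. Thus $E\varepsilon_{stat}^2\le CD^2/J$, and Markov's inequality applies. ∎

## F Known Results

**(F1)** If $f$ is a real $\ell$-Lipschitz function of a uniformly random projection on $\mathbb R^D$, then $\operatorname{pr}(|f-Ef|>u)\le Ce^{-cDu^2/\ell^2}$ (Meckes, 2019, Theorem 5.17). The same holds about the median. By Lipschitz extension, it also holds on any event of probability at least $1/2$ on which $f$ is Lipschitz, with the conditional mean in place of $Ef$.

**(F2)** Let $X$ be a centered Gaussian matrix with dimensions at most $d$, and let $v^2$ be the norm of the covariance matrix of its entries. Then (Bandeira et al., 2023)
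$$E\|X\|_2\le C\big(\|EXX^T\|_2^{1/2}+\|EX^TX\|_2^{1/2}+v\log^{3/2}d\big).$$

**(F3)** Uncorrelated members of a semicircular family are free. Compressing a standard semicircular element by a free projection of trace $q$ gives a semicircular element of variance $q$ (Nica and Speicher, 2006, Lectures 8 and 14).

**(F4)** For symmetric $X,X'$ and Lipschitz $h$, we have $\|h(X)-h(X')\|_F\le\operatorname{Lip}(h)\|X-X'\|_F$. This follows by expanding in the two eigenbases.

**(F5)** The singular values of an $m\times n$ standard Gaussian matrix, $m\ge n$, lie within $\sqrt n+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2010). A $d$-dimensional unit ball has a $1/10$-net of size $e^{Cd}$. The symmetric $P\times P$ matrices of rank at most $r$ in the Frobenius unit ball have one of size $e^{CrP}$ (Candès and Plan, 2011). The supremum of the modulus of a bilinear form over two such sets is at most twice its maximum over the nets.

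**(F6)** Let $u_1,\dots,u_K$ be linearly independent and let $w_k>0$. Whitening and orthogonal tensor decomposition recover all $(w_k,u_k)$ from $\sum_kw_ku_k^{\otimes2}$ and $\sum_kw_ku_k^{\otimes3}$. The running time and the sensitivity to perturbations are polynomial in the dimension, the inverse weights, and the extreme singular values of $[u_1,\dots,u_K]$ and their inverses (Anandkumar et al., 2014).

## References

Ahn, K., Medarametla, D. and Potechin, A. (2016). Graph matrices: norm bounds and applications. arXiv:1604.03423.

Amelunxen, D., Lotz, M., McCoy, M. and Tropp, J. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.

Anandkumar, A., Ge, R., Hsu, D., Kakade, S. and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research* 15.

Aubrun, G. (2012). Partial transposition of random states and non-centered semicircular distributions. *Random Matrices: Theory and Applications* 1.

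Bafna, M., Hsieh, J.-T., Kothari, P. and Xu, J. (2022). Polynomial-time power-sum decomposition of polynomials. *FOCS*.

Bandeira, A., Boedihardjo, M. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae* 234.

Bandeira, A. and Maillard, A. (2023). Exact threshold for approximate ellipsoid fitting of random points. arXiv:2310.05787.

Bi, Y., Guo, Y., Cai, J., Li, X., Li, Z. and Calhoun, V. (2026). From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.

Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory* 57.

Candès, E. and Recht, B. (2009). Exact matrix completion via convex optimization. *Foundations of Computational Mathematics* 9.

Donoho, D., Gavish, M. and Montanari, A. (2013). The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *PNAS* 110.

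Garg, A., Kayal, N. and Saha, C. (2020). Learning sums of powers of low-degree polynomials in the non-degenerate case. *FOCS*.

Ge, R., Huang, Q. and Kakade, S. (2015). Learning mixtures of Gaussians in high dimensions. *STOC*.

Hsieh, J.-T. and Kothari, P. (2022). Algorithmic thresholds for refuting random polynomial systems. *SODA*.

Jones, C. and Pesenti, L. (2024). Fourier analysis of iterative algorithms. arXiv:2404.07881.

Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access* 5.

Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Mesters, G. and Zwiernik, P. (2024). Non-independent components analysis. *Annals of Statistics* 52.

Mingo, J. and Popa, M. (2019). Freeness and the partial transposes of Wishart random matrices. *Canadian Journal of Mathematics* 71.

Nica, A. and Speicher, R. (2006). *Lectures on the Combinatorics of Free Probability*. Cambridge University Press.

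Oymak, S. and Hassibi, B. (2010). New null space results and recovery thresholds for matrix rank minimization. arXiv:1011.6326.

Pham, D.-T. and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Transactions on Signal Processing* 49.

Rangan, S., Schniter, P. and Fletcher, A. (2019). Vector approximate message passing. *IEEE Transactions on Information Theory* 65.

Ribot, Á., Seigal, A. and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

Taveira Blomenhofer, A. (2023). Unique powers-of-forms decompositions from simple Gram spectrahedra. arXiv:2305.06860.

Tsai, K., Kolar, M. and Koyejo, O. (2020). A nonconvex framework for structured dynamic covariance recovery. arXiv:2011.05601.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

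Vidaurre, D., Smith, S. and Woolrich, M. (2017). Brain network dynamics are hierarchically organized in time. *PNAS* 114.
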